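\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{times,amsmath,amssymb,amsthm,url}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Bounding the Error of the Clustered Posterior via Posterior Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference on a large dataset becomes cheaper when each observation is moved to the centroid of its cluster.
Song (2021) bounded the resulting KL divergence by $(2L_1L_2N+N/\gamma)\delta^2$, where $N$ is the sample size, $\delta$ is the cluster radius, $1/\gamma$ is the smoothness of the log-likelihood, and $L_1,L_2$ are two further Lipschitz constants.
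In this paper, we prove that theorem by a single chain of inequalities.
Specifically, we compare posterior odds against a parameter value at which the exact posterior does not exceed the approximate one.
The normalizing constants cancel, and one application of Taylor's inequality finishes the proof.
The argument also removes the term $2L_1L_2N$, and an example shows that the remaining constant is optimal.
\end{abstract}

\section{Introduction}

Bayesian learning describes uncertainty through a posterior distribution, and each evaluation of that distribution generally takes a pass over all $N$ observations.
For data that fall into $c\ll N$ tight clusters, Song~\cite{song} proposed to keep only the centroids, weighted by the cluster sizes.
The main theorem of~\cite{song} bounds the Kullback--Leibler (KL) divergence between the exact and the clustered posterior by a multiple of the squared cluster radius.

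The proof in~\cite{song}, which is the only one we know of in the literature, combines three estimates.
The first bounds the change in the log-likelihood from above.
The second bounds it from below, using a different expansion and an additional assumption.
The third bounds the ratio of the two normalizing constants.
General stability results for posteriors~\cite{dimitrakakis,sprungk} likewise control the likelihood and the normalizing constant separately.

However, posterior \emph{odds} contain no normalizing constant.
Comparing distributions through their odds is an old idea.
It underlies Hilbert's projective metric~\cite{birkhoff}, the distance of Chan and Darwiche~\cite{chan}, and bounded-range analysis in differential privacy~\cite{durfee}.
In particular, it is known that a bound on odds ratios also bounds the density ratio and the KL divergence, because both densities have mass one~\cite[Section~3]{cohen}.
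Our other ingredient is that linear terms sum to zero around a centroid.
This is used in~\cite{song} and is classical in quantization~\cite[Proposition~2]{pages}.
We claim neither ingredient as new, and we derive both where they are needed.
Our contributions are the following.
\begin{itemize}
\item We reduce the three estimates of~\cite{song} to one, by applying the centroid identity to a log-likelihood \emph{ratio} with a suitably chosen reference point.

\item The same proof gives a stronger statement. The bound holds pointwise, the additional assumption and its constants disappear, and $N\delta^2$ is replaced by the within-cluster sum of squares.

\item Two examples show that the constant is optimal and that smoothness cannot be weakened to a one-sided condition.
\end{itemize}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:method} explains the idea and states the results.
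Section~\ref{sec:eval} contains the examples and compares the proofs, and Section~\ref{sec:concl} concludes.
The Appendix contains the proofs.

\section{Notation}
\label{sec:notation}

We work in the setting of~\cite{song}.
The data $X=\{x_1,\ldots,x_N\}$ lie in $\RB^d$, the likelihood $p(x\vert\theta)$ is positive, and the prior has density $p(\theta)$.
All integrals in $\theta$ are over $\Theta=\{\theta:p(\theta)>0\}$.

The indices $1,\ldots,N$ are partitioned into clusters $\CS_1,\ldots,\CS_c$, with sizes $n_j$ and \emph{centroids} $\mu_j=n_j^{-1}\sum_{i\in\CS_j}x_i$.
With $\Vert\cdot\Vert$ the Euclidean norm, the \emph{radius} and the \emph{within-cluster sum of squares} are
\begin{equation*}
\delta=\max_j\max_{i\in\CS_j}\Vert x_i-\mu_j\Vert,
\qquad
W=\sum_{j=1}^c\sum_{i\in\CS_j}\Vert x_i-\mu_j\Vert^2\le N\delta^2 .
\end{equation*}
The \emph{exact} and \emph{approximate} posteriors are the probability densities
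\begin{equation}
\label{eqn:post}
p(\theta\vert X)=\frac1Z\,p(\theta)\prod_{i=1}^N p(x_i\vert\theta),
\qquad
\tilde p(\theta\vert X)=\frac1{\tilde Z}\,p(\theta)\prod_{j=1}^c p(\mu_j\vert\theta)^{n_j},
\end{equation}
with normalizing constants $0<Z,\tilde Z<\infty$.

\begin{definition}
The log-ratio of the two posteriors on $\Theta$, and their KL divergence, are
\begin{equation*}
\ell(\theta)=\ln\frac{p(\theta\vert X)}{\tilde p(\theta\vert X)},
\qquad
\KL(p\Vert\tilde p)=\int p(\theta\vert X)\,\ell(\theta)\,d\theta .
\end{equation*}
\end{definition}

\begin{definition}
\label{def:smooth}
We call a differentiable $\phi:\RB^d\to\RB$ $\beta$-smooth when $\Vert\nabla\phi(u)-\nabla\phi(v)\Vert\le\beta\Vert u-v\Vert$ for all $u,v$.
\end{definition}

The only fact from calculus that we need is the usual Taylor inequality.
It is included in the definition of smoothness in~\cite{song}; its one-line proof is in the Appendix.

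\begin{lemma}
\label{lemma:taylor}
If $\phi$ is $\beta$-smooth, then for all $u,v\in\RB^d$,
\begin{equation}
\label{eqn:taylor}
\phi(u)-\phi(v)\le\nabla\phi(v)^\top(u-v)+\frac\beta2\Vert u-v\Vert^2 .
\end{equation}
\end{lemma}

\section{Methodology}
\label{sec:method}

A special case suggests which quantity to estimate.
Take a Gaussian likelihood with unknown mean $\theta$ and known covariance.
Clustering can change the log-likelihood by a large amount, but the amount does not depend on $\theta$, so the posterior does not change at all.
Estimating the likelihood and the normalizing constant separately then means estimating two terms that cancel.

We therefore compare two parameter values $\theta,\theta_0\in\Theta$.
Taking logarithms in Equation~\eqref{eqn:post} and subtracting gives
\begin{equation}
\label{eqn:odds}
\ell(\theta)-\ell(\theta_0)=\sum_{j=1}^c\sum_{i\in\CS_j}\big[g(x_i)-g(\mu_j)\big],
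\qquad\text{where}\quad
g(x)=\ln p(x\vert\theta)-\ln p(x\vert\theta_0).
\end{equation}
The left side is the error in the posterior log-odds of $\theta$ against $\theta_0$.
The prior, $Z$ and $\tilde Z$ have all cancelled, and a single function $g$ of the data remains.
In the Gaussian case $g$ is affine and the sum is zero.

\subsection{A particular reference point}

We are free to choose $\theta_0$.
One probability density cannot exceed another everywhere, so some $\theta_0$ has $\ell(\theta_0)\le0$.
For this choice, an upper bound on the right side of Equation~\eqref{eqn:odds} is already an upper bound on $\ell(\theta)$.
We never have to locate $\theta_0$, and its existence requires neither continuity nor compactness.

\subsection{Theoretical results}

Our only hypothesis is Assumption~1 of~\cite{song}.

\begin{assumption}
\label{asmp:smooth}
For every $\theta$, the map $x\mapsto\ln p(x\vert\theta)$ is $(1/\gamma)$-smooth.
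\end{assumption}

Assumption~2 of~\cite{song} asks in addition that $\ln p(x\vert\theta)$ be $L_1$-Lipschitz in $x$ and that $\nabla_\theta\ln p(x\vert\theta)$ be $L_2$-Lipschitz in $x$, for every $\theta$.
We do not use it.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asmp:smooth} hold. Then $\ell(\theta)\le W/\gamma$ for every $\theta\in\Theta$, and
\begin{equation*}
\KL(p\Vert\tilde p)\le\frac W\gamma\le\frac N\gamma\,\delta^2 .
\end{equation*}
In particular, for any $L_1,L_2\ge0$ we have $\KL(p\Vert\tilde p)\le K_0\delta^2$ with $K_0=2L_1L_2N+N/\gamma$.
\end{theorem}

The last assertion is Theorem~1 of~\cite{song}, with the same constant.
As a by-product, the proof confines $\ell$ to an interval of length $W/\gamma$.
A known argument from differential privacy~\cite{cesar,rogers} then shows that, for fixed $N$, the divergence is in fact $O(\delta^4)$.

\begin{corollary}
\label{cor:fourth}
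Under Assumption~\ref{asmp:smooth}, $\KL(p\Vert\tilde p)\le W^2/(8\gamma^2)\le N^2\delta^4/(8\gamma^2)$.
\end{corollary}

\section{Analytical Evaluation}
\label{sec:eval}

We first test the results on two models with $x,\theta\in\RB$, and then compare the proofs.
The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{A model with two likelihoods}

This example shows that the constants are optimal.
Let $N$ be even, and take one cluster with half of its points at $\delta>0$ and half at $-\delta$.
Put $r=W/\gamma=N\delta^2/\gamma$ and $\psi(x)=x^2/2-(\max\{|x|-\delta,0\})^2$.
Define densities in $x$ by
\begin{equation*}
p(x\vert\theta)\propto e^{-x^2/(2\gamma)}\quad(\theta<0),
\qquad
p(x\vert\theta)\propto e^{\psi(x)/\gamma}\quad(\theta\ge0).
\end{equation*}
Both are integrable.
Assumption~\ref{asmp:smooth} holds because $\psi'$ is continuous and piecewise linear with slopes $\pm1$.

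By choosing the prior, we can give $\{\theta\ge0\}$ any exact posterior mass $a\in(0,1)$.
Equation~\eqref{eqn:odds} shows that $\ell$ equals some constant $b$ for $\theta<0$ and equals $b+r$ for $\theta\ge0$.
The identity $\int p(\theta\vert X)e^{-\ell(\theta)}d\theta=1$ determines $b$, and we obtain
\begin{equation*}
\KL(p\Vert\tilde p)=ar+\ln\big(1-a+ae^{-r}\big).
\end{equation*}
For $r>1$ and $a=1-1/r$, this is at least $r-1-\ln r$.
Letting $r\to\infty$, we see that the bound $N\delta^2/\gamma$ cannot be multiplied by any universal constant below $1$.
For $a=1/2$, the divergence is $\ln\cosh(r/2)$, which is asymptotic to $r^2/8$ as $r\to0$.
Hence the constant in Corollary~\ref{cor:fourth} is optimal too.

\subsection{A log-concave model}

In~\cite{song}, smoothness is defined by the Lipschitz condition of Definition~\ref{def:smooth}, and inequality~\eqref{eqn:taylor} is described as equivalent to it.
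The equivalence is true for convex functions but not in general.
This example shows that the Lipschitz condition is the right reading: with~\eqref{eqn:taylor} alone, the bound $K_0\delta^2$ is false even under Assumption~2 of~\cite{song}.

Fix a continuously differentiable $s:\RB\to[1,2]$ that equals $1$ on $(-\infty,0]$ and $2$ on $[1,\infty)$.
For $M>0$, let
\begin{equation*}
p(x\vert\theta)\propto\exp\big(-s(\theta/M)\sqrt{1+x^2}\big).
\end{equation*}
Take the uniform prior on $[-1,0]\cup[M,M+1]$, and one cluster consisting of the two points $\pm1$.
The log-likelihood is concave in $x$, so it satisfies~\eqref{eqn:taylor} with $\beta=1/\gamma$ for every $\gamma>0$.
Assumption~2 of~\cite{song} holds with $L_1=2$ and $L_2=\max|s'|/M$.
Thus $K_0\delta^2\to0$ as $M,\gamma\to\infty$.
The divergence, however, depends on neither $M$ nor $\gamma$.
It is positive, since the values of $\ell$ on the two intervals differ by $2(\sqrt2-1)$.

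\subsection{Comparison and Analysis}

Table~\ref{table:compare} lists the steps of each proof.
Besides the proof in~\cite{song}, it includes the shortest alternative that we can assemble along the usual lines.
That route first proves a two-sided cubature bound, as in~\cite{pages} but keeping the Taylor constant $1/2$.
It then applies the stability argument of~\cite{dimitrakakis,sprungk}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
step & Song~\cite{song} & cubature and stability & this paper\\ \hline
upper Taylor estimate & yes & yes & yes\\ \hline
lower Taylor estimate & yes & yes & no\\ \hline
second expansion, using $L_1$ and $L_2$ & yes & no & no\\ \hline
estimate of the integral ratio $\tilde Z/Z$ & yes & yes & no\\ \hline
choice of a point with $\ell(\theta_0)\le0$ & no & no & yes\\ \hline
\end{tabular}
\caption{Steps used before the final integration against $p(\theta\vert X)$.}
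\label{table:compare}
\end{table}

The assembled route already avoids the longest calculation in~\cite{song}, so our saving over it is smaller.
It still has to exponentiate a uniform bound, integrate it to control $\tilde Z/Z$, and add the two errors.
Our proof replaces all of this by the choice of $\theta_0$.

\section{Conclusion}
\label{sec:concl}

We have proved Song's bound for the clustered posterior with one choice of reference point and one use of Taylor's inequality.
The proof needs only the smoothness assumption and gives the optimal constant $N/\gamma$.
It also shows that the error is controlled by the $k$-means objective $W$, which can be much smaller than $N\delta^2$.

\section*{Appendix}

\section*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Both posteriors integrate to $1$ over $\Theta$, so $\ell$ cannot be positive on all of $\Theta$.
Fix $\theta_0\in\Theta$ with $\ell(\theta_0)\le0$.
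For any $\theta\in\Theta$, the function $g=\ln p(\cdot\vert\theta)-\ln p(\cdot\vert\theta_0)$ is $(2/\gamma)$-smooth, being a difference of two $(1/\gamma)$-smooth functions.
By Equation~\eqref{eqn:odds} and Lemma~\ref{lemma:taylor},
\begin{equation}
\label{eqn:chain}
\begin{aligned}
\ell(\theta)\le\ell(\theta)-\ell(\theta_0)
&=\sum_{j=1}^c\sum_{i\in\CS_j}\big[g(x_i)-g(\mu_j)\big]\\
&\le\sum_{j=1}^c\sum_{i\in\CS_j}\Big[\nabla g(\mu_j)^\top(x_i-\mu_j)+\frac1\gamma\Vert x_i-\mu_j\Vert^2\Big]
=\frac W\gamma,
\end{aligned}
\end{equation}
where the last equality holds because $\sum_{i\in\CS_j}(x_i-\mu_j)=0$.
Integrating against $p(\theta\vert X)$ gives $\KL(p\Vert\tilde p)\le W/\gamma\le N\delta^2/\gamma\le K_0\delta^2$.
\end{proof}

\section*{Proof of Lemma~\ref{lemma:taylor}}

\begin{proof}
Put $h=u-v$. By the fundamental theorem of calculus and the Cauchy--Schwarz inequality,
\begin{equation*}
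\phi(u)-\phi(v)-\nabla\phi(v)^\top h
=\int_0^1\big(\nabla\phi(v+th)-\nabla\phi(v)\big)^\top h\,dt
\le\int_0^1\beta t\Vert h\Vert^2dt=\frac\beta2\Vert h\Vert^2 .\qedhere
\end{equation*}
\end{proof}

\section*{Proof of Corollary~\ref{cor:fourth}}

\begin{proof}
Only the first inequality in~\eqref{eqn:chain} uses the choice of $\theta_0$.
Hence $\ell(\theta)-\ell(\theta')\le r:=W/\gamma$ for all $\theta,\theta'\in\Theta$.
Hoeffding's lemma~\cite{hoeffding} states that a random variable $Y$ with values in an interval of length $r$ satisfies $\ln\EB e^{Y}\le\EB Y+r^2/8$.
Apply it to $Y=-\ell(\theta)$, with $\theta$ drawn from the exact posterior.
Then $\EB e^Y=\int\tilde p(\theta\vert X)\,d\theta=1$ and $\EB Y=-\KL(p\Vert\tilde p)$, so $\KL(p\Vert\tilde p)\le r^2/8$.
\end{proof}

\end{document}
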